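\documentclass[sigconf,nonacm]{acmart}

\usepackage{amsmath}
\usepackage{mathtools}

\AtEndPreamble{%
  \theoremstyle{acmplain}%
  \newtheorem{assumption}[theorem]{Assumption}%
  \theoremstyle{acmdefinition}%
  \newtheorem{remark}[theorem]{Remark}%
  \theoremstyle{acmplain}%
}

\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\clp}{clip}

\begin{document}

\title{An Elementary Proof of the Excess-Risk Bound for Encoder-Conditioned Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Diffusion forecasters for limit order books are trained on overlapping windows of a single dependent series. Chen, Liu, Xu, and Yang bound the excess noise-prediction risk of such a model, with a recurrent encoder, under exponential $\alpha$-mixing. Their argument localizes the Gaussian noise, converts the encoder to a feedforward network, and invokes a covering bound and a concentration inequality for mixing sequences. We give a short proof that uses no external concentration or entropy theorem. Only the lower tail of the empirical risk matters, and the loss is nonnegative. Averaging out the noise therefore reduces the problem to the expectation of a product of factors in $[0,1]$, which one halving induction controls directly from the definition of mixing. The resulting bound holds in expectation at every sample size, has explicit logarithmic factors, and covers both ReLU and LSTM encoders.
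\end{abstract}

\maketitle

\section{Introduction}

A limit order book (LOB) lists the volume waiting to trade at each price, and a probabilistic forecaster predicts the law of its next state from a window of past states. One way to do this is to summarize the window with a recurrent network and pass the summary to a denoising diffusion probabilistic model (DDPM) \cite{Ho,Rasul}. This is the design of LOBGrad, due to Chen, Liu, Xu, and Yang \cite{CLXY}.

The main theorem of \cite{CLXY} is an oracle inequality for the training objective. Up to logarithms, the leading estimation term is $\sqrt{\mathfrak S/T}$, where $T$ is the sample size and $\mathfrak S$ measures the size of the networks. The proof, given there as a sketch, has to deal with an unbounded loss, a recurrent class, and dependent data. It transfers mixing to the process augmented with the diffusion noise, localizes the noise to make the loss bounded, and unrolls the encoder in order to apply a feedforward covering bound. It then appeals to a concentration inequality for mixing sequences. This last step holds most of the difficulty, because under exponential $\alpha$-mixing ordinary blocking gives an effective sample size of only $\sqrt T$ \cite{ModhaMasry}.

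In this note we prove the theorem from first principles. There are three simplifications. (1) We bound only the lower tail of the empirical risk. Its Laplace transform involves the loss $\ell$ through $e^{-\lambda\ell}\in[0,1]$, so the noise can be integrated out exactly. The estimation error then needs neither localization nor an augmented process. (2) The concentration inequality is replaced by an inequality for products (Lemma~\ref{lem:product}), proved by a single induction whose base case is $1-\rho\le e^{-\rho}$. (3) Unrolling and network covering theorems are replaced by the familiar device of rounding the weights to a grid.

Section~\ref{sec:related} credits the earlier work we build on, and Section~\ref{sec:method} defines the model. Section~\ref{sec:theory} states and proves the theorem, and Section~\ref{sec:conclusion} closes with a summary.

\section{Related Work}\label{sec:related}

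The theorem belongs to \cite{CLXY}, and our treatment of the approximation error follows the sketch given there. What we simplify is the estimation error, where two lines of work are relevant.

\paragraph{Concentration under mixing.}
The sketch in \cite{CLXY} does not name its concentration inequality. The standard ones of sufficient strength are due to Merlev\`ede, Peligrad, and Rio \cite{MPR}, and recent empirical-process theory for $\alpha$-mixing data still rests on them \cite{DKMW}. The closest to our argument, and the simplest we know of, is inequality~(4.6) in Lemma~10 of \cite{MPR}. For small $\lambda$, it bounds the log-Laplace transform of a bounded centered sum of $n$ terms by $C\lambda^2n\log n$. Its proof runs a Cantor-type construction down to a scale of order $\lambda^{-2}$. It then switches to a separate lemma based on even and odd blocks, the Cauchy--Schwarz inequality, and a variance bound.

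We take from \cite{MPR} the idea of halving an interval and discarding a gap proportional to its length. Our change is to work with factors in $[0,1]$ and to telescope the covariance between the two halves. The error is then of second order at every scale, so the induction runs all the way down to single observations. The stopping scale, the blocking lemma, and the restriction on $\lambda$ all disappear. A related second-order estimate for products, with additive error and under maximal-correlation conditions, is \cite[Lemma~4.1.2]{Peyre}. That lower tails of nonnegative variables require only second moments is classical for independent data \cite{Maurer}. Ziemann and Tu \cite{ZiemannTu} use the same principle under a different measure of dependence.

\paragraph{Complexity of recurrent networks.}
Jiao, Wang, and Yan \cite{JWY} analyze recurrent ReLU networks under the stronger condition of $\beta$-mixing. They embed a recurrent network of width $V$ and depth $L$, run for $s$ steps, in a feedforward network of width $(2s-1)V$ and depth $sL$. The same two quantities appear in $\mathfrak S$. We instead use Lipschitz dependence on the weights, a standard method applied to recurrent networks and LSTMs by Chen, Li, and Zhao \cite{CLZ}.

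\section{Methodology}\label{sec:method}

\subsection{Data representation}

The data are preprocessed LOB snapshots $y_t\in\mathbb R^{d_y}$, and the history at time $t$ is $H_{t-1}=(y_{t-s},\ldots,y_{t-1})$ for a fixed $s$. Nothing else about order books is used.

\subsection{Encoder-conditioned DDPM}

The classes in \cite{CLXY} are described by their width, depth, and weight bound $\kappa$. We write out the standard ReLU versions, with $\sigma(x)=\max\{x,0\}$, and treat LSTM cells in Remark~\ref{rem:lstm}. Let $\clp_M$ denote coordinatewise projection onto $[-M,M]$.

\paragraph{Recurrent encoder.}
On input $H=(z_1,\ldots,z_s)$, an encoder of width $V$ and depth $L$ starts from $v_{i,0}=Pz_i$ and $v_{0,l}=0$. For $1\le i\le s$ and $1\le l\le L$ it computes
\[
 v_{i,l}=\sigma(A_lv_{i-1,l}+A_l'v_{i,l-1}+b_l)\in\mathbb R^V,
\]
and it returns $g^{(\mathrm{enc})}(H)=\clp_1(Qv_{s,L})\in[-1,1]^m$.

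\paragraph{Noise-prediction network.}
The head $g^{(\epsilon)}(h,x,k)\in\mathbb R^{d_y}$ is a ReLU network with $D$ hidden layers of width $W$. Narrower layers are obtained by setting weights to zero. The step $k\in\{1,\ldots,K\}$ enters through any fixed code, such as $k$ itself or a one-hot vector.

\paragraph{Composite predictor.}
The weights and biases of both networks form a vector $\theta\in\Theta=[-\kappa,\kappa]^p$, where $p=O(LV^2+DW^2)$. For a clipping constant $B$, the predictor is
\[
 g_\theta(H,x,k)=\clp_{B(1+\|x\|_\infty)}\,
 g^{(\epsilon)}\bigl(g^{(\mathrm{enc})}(H),x,k\bigr).
\]

\subsection{Training}

Fix a schedule $1>\bar\alpha_1>\cdots>\bar\alpha_K>0$. The steps $N_t\sim\mathrm{Unif}\{1,\ldots,K\}$ and the noises $\varepsilon_t\sim\mathcal N(0,I_{d_y})$ are independent of one another and of the data. Put
\begin{align*}
 y_t^{(k)}&=\sqrt{\bar\alpha_k}\,y_t+\sqrt{1-\bar\alpha_k}\,\varepsilon_t,\\
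 \ell_t(g)&=\bigl\|\varepsilon_t-g(H_{t-1},y_t^{(N_t)},N_t)\bigr\|_2^2 .
\end{align*}
The empirical and population risks are $\cR_T(g)=T^{-1}\sum_{t=1}^T\ell_t(g)$ and $\cR(g)=\E\,\ell_1(g)$. The estimator $\widehat g_T$ is any measurable minimizer of $\cR_T$ over $\{g_\theta:\theta\in\Theta\}$.

\section{Theoretical Guarantees}\label{sec:theory}

\paragraph{Notation.}
We take $T\ge2$ and $V,L,D,W\ge1$. Constants denoted by $C$ or hidden in $\lesssim$ may depend on $s,m,d_y,K,B$, the step code, and the constants of Assumption~\ref{ass:main}. They never depend on $T,V,L,D,W$, or $\kappa$. A tilde on $O$ or $O_{\mathbb P}$ hides powers of $\log T$.

Abbreviate $(H_0,y_1,N_1,\varepsilon_1,y_1^{(N_1)})$ to $(H,Y,N,\varepsilon,Y^{(N)})$. The oracle is $g^\star=\E[\varepsilon\mid H,Y^{(N)},N]$. With all predictors evaluated at $(H,Y^{(N)},N)$, orthogonality gives
\begin{equation}\label{eq:projection}
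 \cR(g)-\cR(g^\star)=\E\|g-g^\star\|_2^2 .
\end{equation}
For $j\in\mathbb Z$, let $\alpha(j)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over events $E$ determined by $(y_t)_{t\le0}$ and $E'$ determined by $(y_t)_{t\ge j}$. Finally, let $\Xi_r=[-1,1]^m\times[-B_y-r,B_y+r]^{d_y}$.

\begin{assumption}[Statistical structure]\label{ass:main}
\emph{(i)} The process $(y_t)_{t\in\mathbb Z}$ is stationary, $\|y_t\|_\infty\le B_y$ almost surely, and $\alpha(j)\le ae^{-cj}$ for some $a\ge1$ and $c>0$.

\emph{(ii)} We have $g^\star(H,x,k)=\bar g^\star(\Gamma^\dagger(H),x,k)$ for a map $\Gamma^\dagger$ with values in $[-1,1]^m$. For some $\omega\ge0$, all $r\ge0$, and all $k$, the function $\bar g^\star(\cdot,\cdot,k)$ has $\beta$-H\"older norm at most $C(1+r)^\omega$ on $\Xi_r$.
\end{assumption}

\begin{remark}
This is the assumption of \cite{CLXY} without the smoothness of $\Gamma^\dagger$, which the theorem does not need. The mixing bound is automatic for $j\le0$, since $a\ge1$.
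\end{remark}

For a radius $r_T\asymp\sqrt{\log T}$, the quantities in the theorem are $\beta_0=\min\{\beta,1\}$ and
\begin{align*}
 A^{\mathrm{head}}&=\inf_{g^{(\epsilon)}}\max_{k}\sup_{(h,x)\in\Xi_{r_T}}
   \|(g^{(\epsilon)}-\bar g^\star)(h,x,k)\|_\infty^2,\\
 \Delta_{\mathrm{enc}}&=\inf_{g^{(\mathrm{enc})}}\sup_{\|H\|_\infty\le B_y}
   \|g^{(\mathrm{enc})}(H)-\Gamma^\dagger(H)\|_\infty,\\
 \mathfrak S&=\bigl((2s-1)V+W+d_y+1\bigr)^2(sL+D+2)^2\\
   &\qquad\times\log\bigl((V+W)(L+D+2)\bigr).
\end{align*}

Three choices are left implicit in \cite{CLXY}. First, clipping must not cut off the oracle, since that would leave a bias that never vanishes. So $B$ is any constant such that, almost surely,
\begin{equation}\label{eq:clip}
 \|g^\star\|_\infty\le B(1+\|Y^{(N)}\|_\infty).
\end{equation}
The value $B=\max\{1,B_y\}/\sqrt{1-\bar\alpha_1}$ always works, because then $\varepsilon=(Y^{(N)}-\sqrt{\bar\alpha_N}\,Y)/\sqrt{1-\bar\alpha_N}$ obeys the same bound. Second, $r_T$ must make the Gaussian tail negligible. We need only $r_T\ge\sqrt{\log T}$, which is less than a union bound over the $T$ noise vectors requires. Third, $\kappa$ does not appear in $\mathfrak S$. We allow it to be fixed, polynomial in $T$, or more generally such that $\log(1+\kappa)=\widetilde O(1)$. The last two conventions are used only to pass to the asymptotic form~\eqref{eq:main}.

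\begin{theorem}[Excess risk for encoder-conditioned DDPMs]\label{thm:main}
Under Assumption~\ref{ass:main},
\begin{equation}\label{eq:estimation}
 \E\,\cR(\widehat g_T)-\inf_\theta\cR(g_\theta)
 \lesssim\log\bigl((1+\kappa)T\bigr)\sqrt{\frac{\mathfrak S}{T}},
\end{equation}
and
\begin{equation}\label{eq:approximation}
\begin{split}
 \inf_\theta\cR(g_\theta)-\cR(g^\star)
 \lesssim{}&A^{\mathrm{head}}+(1+r_T)^{2\omega}\Delta_{\mathrm{enc}}^{2\beta_0}\\
 &+(1+r_T)^2e^{-r_T^2/2}.
\end{split}
\end{equation}
In particular,
\begin{equation}\label{eq:main}
 \cR(\widehat g_T)-\cR(g^\star)
 =\widetilde O_{\mathbb P}\Bigl(\sqrt{\mathfrak S/T}
 +A^{\mathrm{head}}+\Delta_{\mathrm{enc}}^{2\beta_0}\Bigr).
\end{equation}
If $L$ is fixed and $D=O(\log W)$, then $\mathfrak S=O\bigl((V^2+W^2)\log^3(V+W)\bigr)$, which is $\widetilde O(V^2+W^2)$ for widths polynomial in $T$.
\end{theorem}

\begin{remark}
The bound in \cite{CLXY} is \eqref{eq:main} with an extra term $\mathfrak S/T$, so it follows. The rate corollaries of that paper insert approximation rates for $A^{\mathrm{head}}$ and $\Delta_{\mathrm{enc}}$. Those rates are separate from the theorem, and we do not revisit them.
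\end{remark}

The proof uses two lemmas. The first is the only place where mixing enters.

\begin{lemma}[Products]\label{lem:product}
Let $u_t=f(y_{t-s},\ldots,y_t)$, where $f$ is measurable and $0\le f\le\min\{1,\eta\}$, and let $\rho=\E u_1$. For all integers $\nu\ge0$ and $0\le n\le2^\nu$,
\[
 \E\prod_{t=1}^n(1-u_t)\le\exp\bigl(-\rho n+C_0\eta^2n\nu\bigr),
\]
where $C_0=1/c+a_1$ and $a_1=ae^{cs}/(1-e^{-c})$.
\end{lemma}

\begin{proof}
Suppose $X\in[0,x]$ is determined by $(y_t)_{t\le i}$ and $X'\in[0,x']$ by $(y_t)_{t\ge j}$. Writing $X=\int_0^x\mathbf 1\{X>z\}\,dz$, and likewise for $X'$, gives
\begin{equation}\label{eq:cov}
 \Cov(X,X')\le xx'\alpha(j-i).
\end{equation}

We induct on $\nu$. The case $\nu=0$ is $1-\rho\le e^{-\rho}$. Given $n\le2^{\nu+1}$, set $i=\lceil n/2\rceil$, $q=\lfloor\rho n/c\rfloor$, and
\[
 U=\prod_{t=1}^{i}(1-u_t),\quad
 Z_j=\prod_{t=j}^{n}(1-u_t),\quad Z=Z_{i+q+1},
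\]
where empty products equal $1$. All factors lie in $[0,1]$, so the full product is at most $UZ$. Its mean is thus at most $\E U\,\E Z+\Cov(U,Z)$.

Each of $U$ and $Z$ has at most $2^\nu$ factors, and together they have between $n-q$ and $n$. Since $\rho q\le\eta^2n/c$, stationarity and the induction hypothesis give
\[
 \E U\,\E Z\le e^{-\rho n}\exp\bigl(\eta^2n/c+C_0\eta^2n\nu\bigr).
\]
For the covariance, note that $0\le1-U\le\eta n$. Also $1-Z=\sum_{j=i+q+1}^nu_jZ_{j+1}$ by telescoping, and the $j$th term lies in $[0,\eta]$ and is determined by $(y_t)_{t\ge j-s}$. By \eqref{eq:cov} and $c(q+1)>\rho n$,
\begin{align*}
 \Cov(U,Z)&=\Cov(1-U,1-Z)\\
 &\le\eta^2n\sum_{j>i+q}ae^{-c(j-s-i)}\le e^{-\rho n}a_1\eta^2n .
\end{align*}
Add the two bounds and use $e^x+x'\le e^{x+x'}$ for $x,x'\ge0$. This gives the claim for $\nu+1$.
\end{proof}

\begin{lemma}[Dependence on the weights]\label{lem:lipschitz}
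Let $F_t=C(1+\|\varepsilon_t\|_\infty)^2$ with $C$ large enough. There is a number $\Lambda\ge1$ with $\log\Lambda\lesssim(L+D)\log((V+W)(1+\kappa))$ such that, for all $\theta,\theta'\in\Theta$,
\[
 \ell_t(g_\theta)\le F_t,\qquad
 |\ell_t(g_\theta)-\ell_t(g_{\theta'})|\le\Lambda F_t\|\theta-\theta'\|_\infty .
\]
\end{lemma}

\begin{proof}
Fix the input, and view each neuron $v$ as a function of $\theta$. Give it the norm $|v|_\Theta=\sup|v|+\operatorname{Lip}(v)$, where the Lipschitz constant refers to $\|\cdot\|_\infty$. This norm is submultiplicative, it equals $1+\kappa$ on each weight, and neither $\sigma$ nor clipping increases it.

Each neuron sums at most $w\lesssim V+W$ terms, each a weight times an input, the constant $1$, or an earlier neuron. The inputs are $\lesssim1+\|\varepsilon_t\|_\infty$, and no path to the output passes through more than $J=s+L+D+2$ such sums. By induction along paths, each coordinate of $g_\theta$ has norm $\lesssim\Lambda(1+\|\varepsilon_t\|_\infty)$, where $\Lambda=(w(1+\kappa))^J$. Clipping ensures $\|\varepsilon_t-g_\theta\|_\infty\lesssim1+\|\varepsilon_t\|_\infty$. This gives the first claim, and factoring the difference of squares gives the second.
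\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{One predictor.}
Fix $g=g_\theta$ and $\lambda>0$, and let $\mu=(\E F_1^2)^{1/2}$, a constant. Average over the diffusion steps and noises by setting
\[
 u_t=\E\bigl[1-e^{-\lambda\ell_t(g)}\bigm|(y_j)_{j\in\mathbb Z}\bigr].
\]
This is a fixed function of $(y_{t-s},\ldots,y_t)$ with values in $[0,1]$. Since $x-x^2/2\le1-e^{-x}\le x$ for $x\ge0$, we have $u_t\le\lambda\mu$ and $\E u_t\ge\lambda\cR(g)-\lambda^2\mu^2/2$. Given the data, the losses are independent, so $\E e^{-\lambda T\cR_T(g)}=\E\prod_{t=1}^T(1-u_t)$. Lemma~\ref{lem:product} with $\eta=\lambda\mu$ and $\nu=\lceil\log_2T\rceil$ yields
\begin{equation}\label{eq:laplace}
 \E\exp\bigl(\lambda T(\cR-\cR_T)(g)\bigr)\le\exp(C\lambda^2T\log T).
\end{equation}

\emph{Estimation error.}
Take a grid $G\subset\Theta$ of at most $(2+\kappa\Lambda T)^p$ points such that every $\theta$ is within $1/(\Lambda T)$ of $G$. Put $\tau=\log((1+\kappa)T)$. The bounds on $p$ and $\Lambda$ give $\log|G|\lesssim\mathfrak S\tau$. By Lemma~\ref{lem:lipschitz}, rounding $\theta$ to $G$ changes $(\cR-\cR_T)(g_\theta)$ by at most $\mu/T+T^{-2}\sum_{t}F_t$, whose mean is at most $2\mu/T$. Bounding the maximum over $G$ by a log-sum-exp and using Jensen's inequality and \eqref{eq:laplace}, we get
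\begin{align*}
 \E(\cR-\cR_T)(\widehat g_T)
 &\le\frac1{\lambda T}\log\sum_{\theta\in G}
   \E e^{\lambda T(\cR-\cR_T)(g_\theta)}+\frac{2\mu}T\\
 &\lesssim\frac{\mathfrak S\tau}{\lambda T}+\lambda\tau+\frac1T .
\end{align*}
Choose $\lambda=\sqrt{\mathfrak S/T}$. For every fixed $\theta$ we have $\E\,\cR_T(\widehat g_T)\le\E\,\cR_T(g_\theta)=\cR(g_\theta)$, and \eqref{eq:estimation} follows.

\emph{Approximation error.}
Take any encoder and head, and write $h=g^{(\mathrm{enc})}(H)$ and $\zeta=\|\varepsilon\|_\infty$. If $\zeta\le r_T$, both $(h,Y^{(N)})$ and $(\Gamma^\dagger(H),Y^{(N)})$ lie in $\Xi_{r_T}$. On this box $\bar g^\star$ is $\beta_0$-H\"older with constant $C(1+r_T)^\omega$, by the mean value theorem when $\beta>1$. By \eqref{eq:clip}, clipping cannot increase the distance to $g^\star$. Hence, on $\{\zeta\le r_T\}$,
\begin{align*}
 \|g_\theta-g^\star\|_\infty
 \le{}&\|(g^{(\epsilon)}-\bar g^\star)(h,Y^{(N)},N)\|_\infty\\
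 &+C(1+r_T)^\omega\|h-\Gamma^\dagger(H)\|_\infty^{\beta_0}.
\end{align*}
On $\{\zeta>r_T\}$ we use $\|g_\theta-g^\star\|_\infty\lesssim1+\zeta$. Integrating the tail bound $\mathbb P(\zeta>z)\le2d_ye^{-z^2/2}$ gives
\[
 \E\bigl[(1+\zeta)^2\mathbf 1\{\zeta>r_T\}\bigr]\lesssim(1+r_T)^2e^{-r_T^2/2}.
\]
Insert these bounds in \eqref{eq:projection} and take the infimum over the head and the encoder, whose weights vary independently. This proves \eqref{eq:approximation}.

Finally, the last term of \eqref{eq:approximation} is $O(T^{-1/2}\log T)$, and the excess risk is nonnegative. Adding \eqref{eq:estimation} and \eqref{eq:approximation} and applying Markov's inequality gives \eqref{eq:main}. The estimate for $\mathfrak S$ is immediate from its definition.
\end{proof}

\begin{remark}[LSTM encoders]\label{rem:lstm}
The experiments in \cite{CLXY} use an LSTM. The architecture enters our proof only through $p$, whose order is unchanged, and through Lemma~\ref{lem:lipschitz}. An LSTM cell has three further operations. The function $\tanh$ does not increase $|\cdot|_\Theta$, and the logistic function increases it by at most $1$. The third operation is a product $vv'$ of gates, $\tanh$ values, or cell states. From a zero initial state all of these are bounded by $s$, so $|vv'|_\Theta\le s(|v|_\Theta+|v'|_\Theta)$. Thus, if the inputs to a cell have norm at most $M\ge1$, its outputs have norm at most $10s^2w(1+\kappa)M$. Lemma~\ref{lem:lipschitz} holds with $10s^2w$ in place of $w$, and Theorem~\ref{thm:main} holds as stated.
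\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have proved the excess-risk bound of Chen, Liu, Xu, and Yang from one inequality for products and a grid on the weights. Because the loss is nonnegative, the estimation error uses the diffusion noise only through its independence and its fourth moment. Mixing is used once, to bound a single covariance. The same argument applies to any nonnegative loss and parametrized class that satisfy the two bounds of Lemma~\ref{lem:lipschitz}. Like the original result, ours concerns one-step noise prediction and leaves multi-step rollouts open.

\end{document}
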